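# The Maratos effect for a smooth exact penalty function with an additional variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact penalty function of Liu and Zhao depends on an additional variable $\varepsilon$, a shift $w$ and exponents $\alpha,\beta,\gamma$. We ask whether it suffers from the Maratos effect as the merit function of an SQP method. We extend the usual SQP step by the step $-\varepsilon/\gamma$ and use Armijo backtracking with constant at most $1/3$. Suppose that $0<\beta\le\min\{\alpha,\gamma\}$ and $\gamma>\max\{1,\alpha/2\}$, that the penalty function has a bounded domain and a large penalty parameter, and that the subproblems are feasible and uniformly convex, with bounded matrices and multipliers. Then every accumulation point is a Kuhn–Tucker point. Moreover, all late steps are unit steps if the SQP steps contract towards such a point by a factor below an explicit number $\rho^*$. This number does not depend on the problem functions, cannot be increased, and exceeds $0.59$ for all exponents allowed by Liu and Zhao. For $w\ne0$ the condition $\gamma>\max\{1,\alpha/2\}$ cannot be dropped.

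## 1 Introduction

A sequential quadratic programming (SQP) method needs a merit function to decide how much of each step to take. The classical choice is the $l_1$ exact penalty function [9]. It uses only function values and gives global convergence. However, it may reject the unit step arbitrarily near a solution and so spoil the fast local convergence. This is the Maratos effect [13].

Several remedies are known. One can add a second-order correction to the step [14], let the merit function increase for a few iterations [3, 16], put multiplier estimates into the merit function [2, 17], or put second-order information into the line search test [1]. The corresponding unit step theorems usually assume a second-order sufficient condition and asymptotically correct Hessian approximations.

Huyer and Neumaier [10] introduced an exact penalty function in which an additional variable $\varepsilon$ controls the weight of the constraints. Liu and Zhao [12] modified it by exponents $\gamma>\alpha\ge2\beta\ge2$, and named the Maratos effect among the drawbacks of traditional exact penalty functions. The exactness of such functions is now well understood [5, 6, 19]. To our knowledge, it has not been asked whether they avoid the Maratos effect themselves. There is reason for doubt, since minimizing over $\varepsilon$ leads back to a nonsmooth penalty function [6].

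We answer this question for the function of [12]. For $w\neq0$, exactly one step in $\varepsilon$ turns the usual SQP step into a Newton step for the shifted constraints. With this step, and under the boundedness and solvability assumptions of Section 2, ordinary backtracking has no Maratos effect. It even accepts linearly convergent SQP steps, up to a contraction factor that we determine exactly. This needs no second derivatives, strict complementarity or unique multipliers. No problem-independent factor of this kind exists for a monotone search on a merit function that equals the objective on the feasible set (Remark 3.1).

Seen in $x$ alone, the method is nonmonotone, and the term in $\varepsilon$ acts as a reserve. Vanishing tolerances of a similar kind occur in [8, 11], and a smoothing parameter is treated as a Newton variable in [18]. Here, however, spending the reserve also raises the weight of the constraints. The balance between these two effects determines our thresholds.

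Section 2 describes the method and proves its global convergence. Section 3 proves the unit step theorem and two converse results, and then considers other steps in $\varepsilon$.

**Notation.** The Euclidean norm is $\|\cdot\|$. The box $[u,v]\subset\mathbb R^n$ has nonempty interior and may have infinite bounds. Its normal cone at $x$ is $N(x)$. The letters $C$ and $c_1$ denote positive constants that are independent of the iteration and may change from line to line.

## 2 The penalty function as a merit function

Consider the problem
$$\min f(x)\quad\text{s.t.}\quad F(x)=0,\ x\in[u,v],\tag{2.1}$$
where $f$ and $F=(F_1,\dots,F_m)$ have locally Lipschitz derivatives on an open set containing $[u,v]$. For fixed $w\in\mathbb R^m$, it is rewritten in [12] as
$$\min f(x)\quad\text{s.t.}\quad r(x,\varepsilon):=F(x)-\varepsilon^\gamma w=0,\ \varepsilon=0,\ x\in[u,v].\tag{2.2}$$
Fix $q,\bar\varepsilon>0$, and put $\Delta=\|r\|^2$ and $\phi(\Delta)=\Delta/(1-q\Delta)$. The penalty function is
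$$f_\sigma(x,\varepsilon)=f(x)+P(x,\varepsilon)+\sigma\varepsilon^\beta,\qquad P=\varepsilon^{-\alpha}\phi(\Delta),\tag{2.3}$$
for $0<\varepsilon\le\bar\varepsilon$ and $\Delta<1/q$. It equals $f(x)$ if $\varepsilon=\Delta=0$, and $+\infty$ elsewhere. Unless stated otherwise, we assume
$$0<\beta\le\min\{\alpha,\gamma\},\qquad \gamma>\max\{1,\alpha/2\}.\tag{2.4}$$
This includes the whole range of [12]. We write
$$\omega=1-1/\gamma\in(0,1),\qquad s=2-\alpha/\gamma\in(0,2).$$

The SQP step $d$ for (2.1) at $x\in[u,v]$ solves
$$\min\ \nabla f(x)^Td+\tfrac12d^TBd\quad\text{s.t.}\quad F(x)+F'(x)d=0,\ x+d\in[u,v].\tag{2.5}$$
Its optimality condition is
$$\nabla f(x)+Bd+F'(x)^T\lambda+\nu=0,\qquad \nu\in N(x+d).\tag{2.6}$$
The pair $(d,\delta)$ satisfies the linearization of $r=0$ exactly when $(\varepsilon+\gamma\delta)w=0$. For $w\ne0$ this forces $\delta=-\varepsilon/\gamma$. We use the same step for $w=0$.

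**Algorithm.** Fix $c\in(0,1/3]$. Choose $x_0\in[u,v]$ and $\varepsilon_0\in(0,\bar\varepsilon]$ with finite $f_\sigma(x_0,\varepsilon_0)$. For $k=0,1,\dots$:

1. Solve (2.5) with $x=x_k$ and $B=B_k$, and put $p_k=(d_k,-\varepsilon_k/\gamma)$.
2. With $D_k=\nabla f_\sigma(x_k,\varepsilon_k)^Tp_k$, let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that
$$f_\sigma((x_k,\varepsilon_k)+tp_k)\le f_\sigma(x_k,\varepsilon_k)+ctD_k.\tag{2.7}$$
3. Set $(x_{k+1},\varepsilon_{k+1})=(x_k,\varepsilon_k)+t_kp_k$.

Since $f_\sigma$ stays finite, all $x_k$ lie in
$$\Omega=\{x\in[u,v]:\|F(x)\|\le q^{-1/2}+\bar\varepsilon^\gamma\|w\|\}.$$

**Assumption A.** The set $\Omega$ is bounded. The matrices $B_k$ are symmetric, with eigenvalues in a fixed interval $[b,\bar b]\subset(0,\infty)$. For every $x\in\Omega$ and every such matrix, (2.5) is feasible and has a multiplier with $\|\lambda\|\le\Lambda$, where $\Lambda>0$ is fixed. We always use such multipliers.

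The conditions on $\Omega$ and (2.5) hold for large $q$ and small $\bar\varepsilon$ if the Mangasarian–Fromovitz condition holds at all feasible points and $\{x\in[u,v]:\|F(x)\|\le\eta\}$ is bounded for some $\eta>0$. Indeed, at a feasible $x$ there are finitely many $y_j\in[u,v]$ such that $0$ is interior to the convex hull of the points $F(x)+F'(x)(y_j-x)$. This persists near $x$. The optimal value of (2.5) is a convex function of the right-hand side of the equality constraint, and it is then uniformly bounded on a fixed ball about $0$. This bounds its subgradients at $0$, and hence the multipliers. Compactness completes the argument.

Multiplying (2.6) by $d$ and using $\nu^Td\ge0$, we get
$$\nabla f(x)^Td\le-b\|d\|^2+\Lambda\|F(x)\|.\tag{2.8}$$
In particular the steps are bounded. Therefore, uniformly for $t\in[0,1]$,
$$f(x+td)=f(x)+t\nabla f(x)^Td+O(t^2\|d\|^2),\qquad F(x+td)=(1-t)F(x)+O(t^2\|d\|^2).\tag{2.9}$$

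### 2.1 Global convergence of the method

Put $S=\sigma\beta\varepsilon^\beta/\gamma$, $A=sP+S$ and
$$\sigma_0=\frac{20\gamma}{\beta}\Big(\frac{5\Lambda^2}{s}\bar\varepsilon^{\alpha-\beta}+\Lambda\|w\|\bar\varepsilon^{\gamma-\beta}\Big).$$
A subscript $k$ denotes evaluation at $(x_k,\varepsilon_k)$.

**Lemma 2.1** *Let (2.4) and Assumption A hold, and let $\sigma\ge\sigma_0$. Then*
$$D_k=\nabla f(x_k)^Td_k-A_k-2q\phi(\Delta_k)P_k,\qquad \nabla f(x_k)^Td_k\le-b\|d_k\|^2+\tfrac1{20}A_k.\tag{2.10}$$
*Hence $D_k<0$, and the algorithm is well defined.*

*Proof* Along $p_k$ the derivative of $r$ is $-r$. Since $\Delta\phi'(\Delta)=\phi(\Delta)(1+q\phi(\Delta))$, the derivative of $P$ is $-(s+2q\phi(\Delta))P$. The derivative of $\sigma\varepsilon^\beta$ is $-S$. This proves the identity. The inequality follows from (2.8) and
$$\Lambda\|F\|\le\Lambda\|r\|+\Lambda\|w\|\varepsilon^\gamma\le\frac{s}{20}P+\frac{5\Lambda^2}{s}\varepsilon^\alpha+\Lambda\|w\|\varepsilon^\gamma\le\frac A{20}.\qquad\square$$

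**Theorem 2.1** *Let (2.4) and Assumption A hold, and let $\sigma\ge\sigma_0$. Then $\varepsilon_k\to0$, $\Delta_k\to0$ and $\sum t_k=\infty$. Every accumulation point of $\{x_k\}$ is a Kuhn–Tucker point of (2.1).*

*Proof* The function $f$ is bounded on $\Omega$ and $f_\sigma$ decreases, so $P_k$ is bounded. Thus $\phi(\Delta_k)\le C\varepsilon_k^\alpha$ and $\sup_k\Delta_k<1/q$. Summing (2.7) gives
$$\sum_k t_k\big(\|d_k\|^2+\varepsilon_k^\beta\big)<\infty.\tag{2.11}$$

Suppose $\inf\varepsilon_k>0$. Then the iterates lie in a compact set near which (2.3) is continuously differentiable. The $p_k$ are bounded and $D_k\le-c_1$. By uniform continuity of the gradient, $\inf t_k>0$, which contradicts (2.11). Hence $\varepsilon_k\to0$ and $\Delta_k\to0$. Since $\varepsilon_{k+1}=(1-t_k/\gamma)\varepsilon_k$ and $\gamma>1$, we also have $\sum t_k=\infty$.

Suppose an accumulation point $\bar x$ is not a Kuhn–Tucker point. There is then a ball $U$ about $\bar x$ such that $\|d_k\|\ge c_1$ whenever $x_k\in U$. Otherwise we could pass to the limit in (2.6) and the constraints of (2.5). By (2.11),
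$$\sum_{x_k\in U}\|x_{k+1}-x_k\|<\infty.$$
So once a sufficiently late iterate lies in the ball of half the radius, the sequence stays in $U$. Then (2.11) gives $\sum t_k<\infty$, a contradiction. $\square$

Now consider the standard example of the Maratos effect (see [15, Chapter 15]):
$$\min\ 2(\|x\|^2-1)-e_1^Tx\quad\text{s.t.}\quad\|x\|^2-1=0,\ x\in\mathbb R^2.$$
At $x=(\cos\vartheta,\sin\vartheta)$ with $B=I$, the SQP step increases both $f$ and $F$ by $\sin^2\vartheta$. For $w=0$ and small $\vartheta\neq0$, the unit step changes $f_\sigma$ by
$$\sin^2\vartheta+(\omega\varepsilon)^{-\alpha}\phi(\sin^4\vartheta)-\sigma(1-\omega^\beta)\varepsilon^\beta,$$
which is positive for small $\varepsilon$. Thus every neighborhood of the solution $(e_1,0)$ contains points where the unit step is rejected. We have to show that the iteration eventually avoids such points.

## 3 Acceptance of the unit step

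Define
$$\kappa=\begin{cases}\frac14(\alpha+\beta)&\text{if }w=0,\\[2pt] \frac14\min\{\alpha+\beta,2\gamma\}&\text{if }w\ne0,\end{cases}\qquad 
\rho^*=\min\Big\{\Big(1-\frac1\gamma\Big)^{\kappa},\ 1-\frac\kappa\gamma\Big\}.\tag{3.1}$$
Under (2.4) we have $\beta\le2\kappa\le\alpha$ and $0<\rho^*<1$. In the range of [12] we have $\kappa<3\gamma/8$ and $\omega^\gamma>1/4$, so $\rho^*>2^{-3/4}>0.59$. For $(\alpha,\beta,\gamma)=(2,1,3)$, the value is $\rho^*=(2/3)^{3/4}\approx0.738$.

We say that the SQP steps *contract by the factor $\rho$ at $x^*$* if, for some norm $|\cdot|$ and some neighborhood $U$ of $x^*$,
$$|x_k+d_k-x^*|\le\rho\,|x_k-x^*|\quad\text{for all large $k$ with }x_k\in U.\tag{3.2}$$
This condition concerns the proposed steps, whether or not they are accepted.

**Theorem 3.1** *Let (2.4) and Assumption A hold, and let $\sigma\ge\sigma_0$. Suppose that the SQP steps contract by a factor $\rho<\rho^*$ at an accumulation point $x^*$ of $\{x_k\}$. Then $x_k\to x^*$, and $t_k=1$ for all large $k$.*

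*Proof* Put $z=F(x)/\varepsilon^\gamma$. Write $P_k(t)$ and $z_k(t)$ for the values at $(x_k,\varepsilon_k)+tp_k$. Since $e^{-2}<1/7$, convexity of the exponential gives
$$(1-t/\gamma)^{\gamma y}\le e^{-yt}\le1-\tfrac37yt\qquad(0\le t\le1,\ 0\le y\le2).\tag{3.3}$$
We also have
$$P=\frac{\varepsilon^{\gamma s}\|z-w\|^2}{1-q\varepsilon^{2\gamma}\|z-w\|^2}.\tag{3.4}$$
Consequently
$$\|z_k(t)-w\|\le\|z_k-w\|\quad\Longrightarrow\quad P_k(t)\le(1-\tfrac37st)P_k.\tag{3.5}$$

*Step 1: the error is $o(\varepsilon_k^\kappa)$.* Choose $\kappa'>\kappa$ with $\rho\le\min\{\omega^{\kappa'},1-\kappa'/\gamma\}$. Then
$$1-(1-\rho)t\le(1-t/\gamma)^{\kappa'}\qquad(0\le t\le1).$$
This follows from concavity of the right side if $\kappa'\le1$, and from Bernoulli's inequality if $\kappa'>1$. Take $U$ in (3.2) to be a ball for $|\cdot|$. For large $k$ with $x_k\in U$,
$$|x_{k+1}-x^*|\le(1-(1-\rho)t_k)|x_k-x^*|\le(\varepsilon_{k+1}/\varepsilon_k)^{\kappa'}|x_k-x^*|.$$
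Hence the sequence stays in $U$ and $|x_k-x^*|=O(\varepsilon_k^{\kappa'})$. So $x_k\to x^*$, and (3.2) gives
$$\|d_k\|^2=o(\varepsilon_k^{2\kappa})=o(S_k).\tag{3.6}$$

*Step 2: a test for acceptance.* We claim that, for large $k$, (2.7) holds for every $t\in(0,1]$ at which the penalty is finite and
$$P_k(t)\le(1-\tfrac25st)P_k+\tfrac1{35}tS_k.\tag{3.7}$$
By (3.3), the term $\sigma\varepsilon^\beta$ decreases by at least $\frac37tS_k$. So $P+\sigma\varepsilon^\beta$ decreases by at least $\frac25tA_k$. By (2.9) and (2.10), the left side of (2.7) minus its right side is at most
$$(1-c)t\nabla f(x_k)^Td_k+Ct^2\|d_k\|^2-(\tfrac25-c)tA_k+2cqt\phi(\Delta_k)P_k.$$
By (2.10), (3.6) and $\Delta_k\to0$, this is at most $tA_k\big(\frac1{20}-\frac1{15}+o(1)\big)$, uniformly in $t$. The claim follows.

*Step 3: the unit step passes the test.* We distinguish two cases.

Case 1. $w=0$ or $2\gamma>\alpha+\beta$. Here $4\kappa=\alpha+\beta$. The residual after the unit step is
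$$F(x_k+d_k)-(\omega\varepsilon_k)^\gamma w=o\big(\varepsilon_k^{(\alpha+\beta)/2}\big).$$
Thus $P_k(1)=o(S_k)$, and (3.7) holds with $t=1$ for large $k$.

Case 2. $w\ne0$ and $2\gamma\le\alpha+\beta$. Here $\|d_k\|^2=o(\varepsilon_k^\gamma)$. Put
$$g(t)=1-(1-t)(1-t/\gamma)^{-\gamma}.$$
We have $0<g\le1$ on $(0,1]$ and $g(t)=\frac12\omega t^2+O(t^3)$. Hence $c_1t^2\le g(t)\le Ct^2$ on $[0,1]$. By (2.9),
$$z_k(t)=(1-g(t))z_k+g(t)\xi_k(t),\qquad\sup_t\|\xi_k(t)\|\to0.\tag{3.8}$$
Thus $\{z_k\}$ is bounded and converges to some $\bar z$. If $\sum g(t_k)=\infty$, then $\bar z=0$. Otherwise the increments of $z_k$ are summable. Whenever $\bar z\ne w$, (3.4) gives, for each fixed $t$,
$$\frac{P_k(t)}{P_k}\longrightarrow(1-t/\gamma)^{\gamma s}\,\frac{\|(1-g(t))\bar z-w\|^2}{\|\bar z-w\|^2}.\tag{3.9}$$
For $\bar z=0$ and $t=1$, this limit is at most $1-\frac37s$, and Step 2 finishes the proof.

It remains to exclude $\sum g(t_k)<\infty$, in which case $t_k\to0$. If $\bar z\ne w$, the limit in (3.9) is at most $1-\frac37st+O(t^2)$. Then a fixed small power of $1/2$ satisfies (3.7) for all large $k$, contradicting $t_k\to0$.

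If $\bar z=w$, put $G_k=\sum_{j\ge k}g(t_j)>0$. By (3.8),
$$z_k-w=G_k(w+o(1)),\qquad z_k(t)-z_k=-g(t)(w+o(1)).$$
Therefore, uniformly in $t$,
$$\|z_k(t)-w\|^2-\|z_k-w\|^2=-2g(t)G_k\big(\|w\|^2+o(1)\big)+g(t)^2\big(\|w\|^2+o(1)\big).$$
For large $k$ this is nonpositive whenever $g(t)\le G_k$. All such $t$ satisfy (2.7), by (3.5) and Step 2. Since $2t_k$ was rejected, we get $g(2t_k)>G_k$, and so $g(t_k)\ge c_1G_k$. Thus $G_k$ decreases geometrically and $t_k\le C\sqrt{G_k}$ is summable. This contradicts Theorem 2.1. $\square$

The theorem covers the usual quasi-Newton situation. The verification of (3.2) below is a known argument (compare [7]), included for completeness. Let $L=f+\lambda^TF$, and let $\Pi$ be the orthogonal projector onto $\ker F'(x^*)$.

**Corollary 3.1** *In addition to the hypotheses of Theorem 2.1, let $f,F\in C^2$ and $x_k\to x^*$. For every multiplier $\lambda$ at $x^*$, assume $h^T\nabla^2_{xx}L(x^*,\lambda)h>0$ for all $h\ne0$ in the tangent cone of $[u,v]$ at $x^*$ with $F'(x^*)h=0$ and $\nabla f(x^*)^Th=0$. If*
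$$\Pi\big(B_k-\nabla^2_{xx}L(x_k,\lambda_k)\big)d_k=o(\|d_k\|),$$
*where $\lambda_k$ is the multiplier in (2.6), then $t_k=1$ for large $k$ and $x_k\to x^*$ Q-superlinearly.*

*Proof* Since $x^*$ is a Kuhn–Tucker point, every accumulation point $\bar d$ of $\{d_k\}$ satisfies $\nabla f(x^*)^T\bar d\ge0$. So (2.8) gives $d_k\to0$. For $y_k=x_k+d_k$, we obtain
$$F(y_k)=o(\|d_k\|),\qquad\Pi(\nabla_xL(y_k,\lambda_k)+\nu_k)=o(\|d_k\|).$$
Suppose $\|y_k-x^*\|>c_1\|d_k\|$ along a subsequence. We may assume that $\lambda_k\to\lambda$, that $(y_k-x^*)/\|y_k-x^*\|\to h$, and that the $y_k$ lie in the relative interior of one face of the box. Then $\lambda$ is a multiplier at $x^*$, $F'(x^*)h=0$ and $h^T\nu_k=0$. Hence $\nabla f(x^*)^Th=0$ as well. Multiplying the second relation by $h$ and expanding at $x^*$ gives $h^T\nabla_{xx}^2L(x^*,\lambda)h=0$, a contradiction. Thus $\|y_k-x^*\|=o(\|d_k\|)$, and (3.2) holds for every $\rho>0$. $\square$

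We now turn to converse results. The first shows that, for $w\ne0$, the second condition in (2.4) cannot be dropped. If $\gamma\le1$, the unit step leads to $\varepsilon\le0$. It is therefore rejected unless $\gamma=1$ and $x_k+d_k$ happens to be feasible. The remaining range is $1<\gamma\le\alpha/2$.

**Theorem 3.2** *Let $w\ne0$, $1<\gamma\le\alpha/2$, and let $x^*$ be feasible. Consider any iteration along the directions $p_k$ on which $f_\sigma$ is finite and nonincreasing. If $\gamma=\alpha/2$, assume also that $f_\sigma(x_0,\varepsilon_0)<f(x^*)+\|w\|^2$. Then it cannot happen both that $t_k=1$ for all large $k$ and that $\|x_k-x^*\|^{1/k}\to0$.*

The extra assumption holds at all points near $(x^*,0)$ with $F(x_0)=\varepsilon_0^\gamma w$.

*Proof* Otherwise $\varepsilon_k$ is eventually a positive constant multiple of $\omega^k$, and $F(x_k)=o(\varepsilon_k^\gamma)$. Hence $P_k=\varepsilon_k^{2\gamma-\alpha}(\|w\|^2+o(1))$. So $f_\sigma(x_k,\varepsilon_k)$ tends to $+\infty$ if $2\gamma<\alpha$, and to $f(x^*)+\|w\|^2$ if $2\gamma=\alpha$. Both contradict monotonicity. $\square$

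The second converse shows that $\rho^*$ cannot be increased. It uses the BFGS update of the identity matrix.

**Lemma 3.1** *Let $y,d\in\mathbb R^n$ be nonzero, with $-y^Td\ge c_1\max\{\|y\|^2,\|d\|^2\}$. There is a symmetric matrix $B$ with $Bd=-y$ whose eigenvalues lie in a compact subinterval of $(0,\infty)$ depending only on $c_1$ and $n$.*

*Proof* The matrix $B=I-dd^T/d^Td-yy^T/y^Td$ is positive semidefinite and satisfies $Bd=-y$. Its trace is at most $n-1+1/c_1$. Its determinant is $-y^Td/\|d\|^2\ge c_1$. $\square$

Let $m=1$ and $w\ge0$. (For $w<0$, change the sign of $F$.) With $x=(\xi,a,\zeta)$, consider
$$\min\ \tfrac12\|x\|^2\quad\text{s.t.}\quad F(x)=\zeta-\xi^2=0,\quad x\in[-1,1]^2\times\mathbb R.\tag{3.10}$$
Its solution is $x^*=0$. Assumption A holds for any interval $[b,\bar b]$, because $(0,0,-F(x))$ is feasible for (2.5) and the third component of (2.6) bounds $\lambda$.

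**Theorem 3.3** *Let (2.4) hold and $\rho^*<\rho<1$. There is an interval $[b,\bar b]$ with the following property. For every $\sigma\ge\sigma_0$, there are starting points for (3.10) arbitrarily near $(x^*,0)$, and matrices $B_k$ as in Assumption A, such that $\|x_k+d_k\|\le\rho\|x_k\|$ for all $k$ but $t_k<1$ for infinitely many $k$.*

*Proof* Fix $\varrho\in(\rho^*,\rho)$ and a small $\eta>0$. We use two kinds of steps. Both have $a+d_a=\varrho a$ and satisfy the linearized constraint $\zeta+d_\zeta=\xi^2+2\xi d_\xi$. A *curved* step has $\xi+d_\xi=\eta\varrho a$, and a *straight* step has $d_\xi=0$. For both,
$$F(x+td)=(1-t)F(x)-t^2d_\xi^2.\tag{3.11}$$

Start with small $a,\varepsilon\in(0,1)$, $\xi=\eta a$ and $F=0$. By (3.11), $F\le0$ throughout. Choose $T$ with $e^{-\varrho T}\le\varrho/2$. The run consists of *cycles*: take curved steps until their step lengths $t_k$ add up to at least $T$, and then take one straight step.

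A curved step multiplies $\xi/a-\eta$ by $(1-t)/(1-t+t\varrho)\le e^{-\varrho t}$. A straight step multiplies $\xi/a$ by a number in $[1,1/\varrho]$. By induction, $\eta\le\xi/a\le2\eta/\varrho$ always, and $\xi/a\le2\eta$ before each straight step. Since $-\xi\le d_\xi\le0$, for small $\eta$ we obtain
$$\|x+d\|\le(\varrho+2\eta+4\eta^2/\varrho^2)\,a\le\rho\|x\|.$$
Thus $x+d$ lies in the box, $-x^Td\ge(1-\rho)\|x\|^2$, and $\|d\|\le2\|x\|$. By Lemma 3.1 with $y=x$, each step solves (2.5) for a matrix whose eigenvalue bounds depend only on $\rho$. Theorem 2.1 now shows that every cycle ends.

Put $\Theta=a/\varepsilon^\kappa$. Suppose a cycle starts at $(x,\varepsilon)$ with $F(x)=0$ and $\Theta\ge1$. By (3.1) and $2\kappa\le\alpha$,
$$\varepsilon^\alpha f_\sigma(x,\varepsilon)\le C(\varepsilon^\alpha a^2+\varepsilon^{4\kappa})\le Ca^4/\Theta^2.$$
Since $f\ge0$ and both $\varepsilon$ and $f_\sigma$ decrease, this bounds $r^2$ at all later iterates. Also $|F|\le|r|$, because $F\le0\le w$. As $1-t+t\varrho\ge\varrho^t$, every curved step of the cycle has $|d_\xi|\ge\eta(1-\varrho)\varrho^Ta$. Hence (3.11) gives
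$$t_k^2\le C/\Theta\quad\text{for every curved step of this cycle}.\tag{3.12}$$
Here $C$ may depend on $T$ and $\sigma$, but not on the cycle or on the sufficiently small starting point. Since $\varrho>\rho^*$, one of the following cases occurs.

Case 1. $\varrho>\omega^\kappa$. Suppose $t_k=1$ for all large $k$. Then $\Theta\to\infty$, and by (3.11) every late cycle starts with $F=0$. This contradicts (3.12).

Case 2. $\varrho>1-\kappa/\gamma$. We first check that straight steps are accepted with $t=1$, by verifying (2.7) for each term of $f_\sigma$ separately.

For small $a$,
$$(x+d)^Td=-\varrho(1-\varrho)a^2+\xi^2d_\zeta\le\tfrac14\|d\|^2.$$
So $-x^Td\ge\frac34\|d\|^2$ and $f(x+d)-f(x)\le\frac13x^Td$. The term $\sigma\varepsilon^\beta$ is handled by (3.3). Finally, $|z_k(1)-w|=w\le|z_k-w|$, so $P$ decreases by at least $\frac37sP$, by (3.5). This is at least $\frac13(s+2q\phi(\Delta))P$, because $\phi(\Delta)\le\varepsilon_0^\alpha f_\sigma(x_0,\varepsilon_0)$ is small. Thus every cycle starts with $F=0$.

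There are $c_2>0$ and $\bar t\in(0,1)$ such that
$$(1-(1-\varrho)t)(1-t/\gamma)^{-\kappa}\ge e^{c_2t}\qquad(0\le t\le\bar t).$$
Take $T$ so large that also $\varrho e^{c_2T}\ge1$. Then take the initial $\Theta$ so large that (3.12) gives $t_k\le\bar t$. The curved steps of the cycle multiply $\Theta$ by at least $e^{c_2T}$, and the straight step multiplies it by at least $\varrho$. So the next cycle starts with a value of $\Theta$ that is no smaller. By induction, all curved steps have $t_k\le\bar t<1$. $\square$

**Remark 3.1** No positive problem-independent factor exists for a monotone search on a merit function that equals $f$ on the feasible set. Given $\rho\in(0,1)$, take $f=\frac12(\xi^2+Ma^2)$ and $F=\zeta$, with $M\rho^2>1$. From a nonzero feasible point, use the steps $x_k+d_k=\pm\rho\|x_k\|e_j$. Here $j$ alternates between $1$ and $2$, and the sign is opposite to that of $e_j^Tx_k$. By Lemma 3.1, these are SQP steps with uniformly positive definite, bounded matrices. They contract by the factor $\rho$, yet unit steps increase $f$ at every second iteration. A second-order correction does not help, since the constraint is linear.

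### 3.1 Other steps in the additional variable

One could instead apply SQP to (2.2) itself. The linearized constraint $\varepsilon=0$ then gives the step $-\varepsilon$. This choice can fail for every set of exponents in [12].

**Theorem 3.4** *Let $\gamma>\alpha\ge2\beta\ge2$, $\sigma>0$, $m=1$, $w\le0$, $F(x)=\|x\|^2-1$ and $[u,v]=\mathbb R^n$. Start with $\|x_0\|>1$, $\varepsilon_0>0$ and finite $f_\sigma$. Let the directions $(d_k,-\varepsilon_k)$ satisfy the linearized constraints of (2.2). Let $t_k\in[0,1]$ be any step lengths that do not increase $f_\sigma$. Then either $\inf\varepsilon_k>0$, or $\alpha=2$ and $F(x_k)\ge c_1^k$ for all large $k$. In particular, $(x_k,\varepsilon_k)$ does not converge superlinearly to a solution of (2.2).*

*Proof* The sequences $x_k$ and $P_k$ are bounded. By convexity of $\varepsilon^\gamma$,
$$r_{k+1}\ge(1-t_k)r_k+t_k^2\|d_k\|^2.$$
If $r_k>0$, a unit step would give $\varepsilon=0$ and $r=\|d_k\|^2+(\gamma-1)|w|\varepsilon_k^\gamma>0$, where $f_\sigma=+\infty$. By induction $t_k<1$, and the numbers $h_k=r_k/\varepsilon_k>0$ satisfy
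$$h_{k+1}\ge h_k+\frac{t_k^2\|d_k\|^2}{(1-t_k)\varepsilon_k}.$$

Suppose $\varepsilon_k\to0$. Since $P_k\ge h_0^2\varepsilon_k^{2-\alpha}$, we must have $\alpha=2$, and so $\beta=1$. Then $h_k^2\le P_k\le h_k^2+C\varepsilon_k^2$. Monotonicity of $f_\sigma$ yields
$$\frac{2h_0t_k^2\|d_k\|^2}{(1-t_k)\varepsilon_k}\le h_{k+1}^2-h_k^2\le C(\varepsilon_k+\|d_k\|).$$
The linearized constraint reads $-2x_k^Td_k=r_k-\gamma|w|\varepsilon_k^\gamma$. It gives $\|d_k\|\ge c_1\varepsilon_k$ for large $k$. Hence $t_k^2/(1-t_k)$ is bounded, and $\varepsilon_{k+1}/\varepsilon_k$ is bounded away from zero. Finally, $F(x_k)=r_k-|w|\varepsilon_k^\gamma\ge h_0\varepsilon_k/2$ for large $k$. $\square$

In the other direction, a slower step in $\varepsilon$ removes the restriction $\rho<\rho^*$. The switching rule below follows the idea of [8, 11]. Put $\chi_k=\|d_k\|^2+\|F(x_k)\|$, and replace $p_k$ in the algorithm by
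$$p_k=\begin{cases}(d_k,\,-\varepsilon_k^{1+\alpha-\beta}/\gamma)&\text{if }\chi_k\le K\varepsilon_k^\alpha,\\ (d_k,\,0)&\text{otherwise.}\end{cases}\tag{3.13}$$

**Theorem 3.5** *Let $\gamma\ge\alpha>\beta>0$, $\gamma>1$, and let Assumption A hold. Choose $K$ sufficiently large, and then $\varepsilon_0$ sufficiently small and $\sigma$ sufficiently large. With the rule (3.13), every accumulation point of $\{x_k\}$ is a Kuhn–Tucker point, and*
$$\min_{j\le k}\chi_j=o(1/k).$$
*If the SQP steps contract by any factor $\rho<1$ at an accumulation point, then $t_k=1$ for all large $k$.*

*Proof* Take $\varepsilon_0\le1$, omit the index $k$, and write $\mu=\varepsilon^\alpha$. Then $\|F-r\|\le\mu\|w\|$. We show that each iteration has $D\le-\frac b2\|d\|^2$ and decreases $f_\sigma$ by at least $c_1\mu$.

Case 1. $\chi>K\mu$. Here $D=\nabla f^Td-2\mu^{-1}\phi'(\Delta)r^TF$. If $\|r\|\ge2\mu\|w\|$, then $2\phi'(\Delta)r^TF\ge\|r\|^2$. Otherwise $r$ and $F$ are $O(\mu)$, and $\phi'(\Delta)\le4$ for small $\varepsilon_0$. In both situations, (2.8) gives
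$$D\le-E+C_1\mu,\qquad E:=b\|d\|^2+\frac{\|r\|^2}{2\mu},$$
where $C_1$ depends only on $\Lambda$ and $w$. Since $\chi\le E/b+\sqrt{2\mu E}+\mu\|w\|$, a large $K$ ensures $E\ge(2C_1+1)\mu$. Thus $D\le-E/2$, and $M:=\sqrt{E/\mu}\ge1$.

As in Theorem 2.1, monotonicity keeps $\Delta$ away from $1/q$. So for $t$ below a constant, Taylor's formula and (2.9) bound $f_\sigma(x+td,\varepsilon)-f_\sigma(x,\varepsilon)-tD$ from above by
$$Ct^2\|d\|^2+\frac C\mu\big(t^2\|r\|\|d\|^2+t^2\|F\|^2+t^4\|d\|^4\big)\le CE(t^2M+t^4M^2).$$
Hence all $t\le c_1/M$ satisfy (2.7). The decrease is therefore at least $c_1E/M\ge c_1\mu$.

Case 2. $\chi\le K\mu$. The quantities $\|d\|^2$, $\|F\|$ and the residuals before and after the unit step are all at most $C\mu$. For small $\varepsilon_0$, the same holds for $P$, $P(1)$ and the absolute value of the derivative of $P$ along $p$. These constants do not depend on $\sigma$.

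The term $\sigma\varepsilon^\beta$ has derivative $-\sigma\beta\mu/\gamma$. By (3.3) with $t=\varepsilon^{\alpha-\beta}$, the unit step decreases it by at least $\frac37\sigma\beta\mu/\gamma$. By (2.8), the left side of (2.7) minus its right side at $t=1$ is at most
$$C\mu-(\tfrac37-c)\sigma\beta\mu/\gamma.$$
So for large $\sigma$ we have $t_k=1$, and also $D\le-b\|d\|^2-\mu$.

The two cases give $\sum\mu_k<\infty$. Since $\mu_k$ is nonincreasing, $\mu_k=o(1/k)$. In particular, Case 2 occurs infinitely often. If $j$ is its last occurrence before $k$, then $\chi_j\le K\mu_j\le K\omega^{-\alpha}\mu_k$, which proves the rate. Moreover, $\sum t_k=\infty$ and $\sum t_k\|d_k\|^2<\infty$. Thus the last paragraph of the proof of Theorem 2.1 applies.

Let $n_k$ count the occurrences of Case 2 before $k$. Each of them increases $\varepsilon^{\beta-\alpha}$ by at most a constant, so
$$\mu_k\ge c_1(1+n_k)^{-\alpha/(\alpha-\beta)}.$$
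Under (3.2) with $0<\rho<1$, the error eventually never increases, and each unit step multiplies it by at most $\rho$. Hence $\chi_k=O(\rho^{n_k})=o(\mu_k)$. All late iterations therefore belong to Case 2. $\square$

Thus $O(\eta^{-2})$ iterations of this variant produce a point with $\|d_k\|\le\eta$ and $\|F(x_k)\|\le\eta^2$. This is the order known for deterministic SQP with the $l_1$ merit function [4].

## 4 Concluding remarks

Whether the penalty function of [12] has the Maratos effect depends on the step in the additional variable. Under Assumption A and for large $\sigma$, the step $-\varepsilon/\gamma$ removes the effect and tolerates linear convergence up to the sharp factor (3.1). The step $-\varepsilon$ can destroy fast convergence. The slower rule (3.13) tolerates every factor below one and also has an iteration bound.

We have not decided the borderline case $\rho=\rho^*$. The parameter $\sigma_0$ depends on a multiplier bound, and the subproblems were assumed feasible. A practical implementation would need a rule for updating $\sigma$ and a treatment of inconsistent linearizations.
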